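\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}

\title{Layer-wise Frequency Limits of Finite-Width Deep Networks\\ through a Truncated Kernel Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical harmonics sort functions by frequency, and the Neural Tangent Kernel (NTK) says how quickly an infinitely wide network learns each frequency. At finite width, the corresponding theory has been confined to two layers. In this work, we determine which frequencies each layer of a linearized network of any fixed depth learns, and at what rate, when the widths are non-integer powers of the input dimension $d$. We prove that training follows an explicit polynomial kernel. It is obtained from the usual NTK recursion by letting each layer of width $d^\alpha$ truncate power series at degree $\lfloor\alpha\rfloor$. A weight matrix of size $d^a\times d^b$ therefore learns the degrees up to $\lfloor a\rfloor+\lfloor b\rfloor$, which can be less than the $\lfloor a+b\rfloor$ suggested by counting parameters. We also obtain the exact share of each layer in the decrease of the loss, and the optimal test error with polynomially many samples. At equal widths, depth nearly doubles the highest learnable frequency, and the added frequencies are learned by the interior layers alone.
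\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent tend to fit the slowly varying part of a target first \cite{rahaman}. The Neural Tangent Kernel \cite{jacot} explains this spectral bias at infinite width. For inputs on the sphere, its eigenfunctions are the spherical harmonics, and its eigenvalues decay with the degree. Dandi and Jacot \cite{dandi} asked how the work of learning a given frequency is divided among the layers. They showed that, in an infinitely wide two-layer network, the first layer matters more as the frequency grows. They left deeper networks open and noted the lack of a theory at finite width.

Finite width changes the question. An infinitely wide layer can eventually learn every frequency, and for ReLU even the decay rate of the NTK eigenvalues is independent of depth \cite{bietti}. A finite layer has a highest frequency that it can learn. For two-layer networks of width $d^\alpha$ in dimension $d$, Ghorbani, Mei, Misiakiewicz and Montanari \cite{gmmm} identified this frequency: a linearized layer learns degree $k$ once it has many more than $d^k$ parameters. Their analysis rests on the independence of the neurons, which is lost in a deep network.

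We solve this problem for linearized networks of any fixed depth. The infinite-width NTK is computed by a forward and a backward recursion on power series. Our main result, Theorem~\ref{thm:main}, says that a finite network obeys the same recursions with one change: \emph{a hidden layer of width $d^\alpha$ deletes all terms of degree above $\alpha$, in both directions}. The resulting polynomial gives the whole learning curve, with exact constants, for any target and any set of trained layers. Three consequences follow.
\begin{enumerate}
\item \emph{Depth helps in the kernel regime.} At width $d^\alpha$, two layers reach degree $\lfloor\alpha\rfloor+1$. Three or more layers reach degree $2\lfloor\alpha\rfloor$.
\item \emph{The highest frequencies belong to the interior layers.} Above degree $\lfloor\alpha\rfloor+1$, the share of the first layer in the decrease of the loss tends to zero.
\item \emph{Counting parameters gives the wrong answer.} At width $d^{1.9}$, a deep network has about $d^{3.8}$ parameters, and there are only about $d^3/6$ independent cubic harmonics. Yet its linearization makes no progress on any given one.
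\end{enumerate}
The rates are proved for a class of Lipschitz activations that includes ReLU. The failure above the cutoff is proved for all training times for tanh, sigmoid, softplus and SiLU. For the other activations, one borderline degree is excluded only up to a time horizon, which exceeds the number of parameters.

The main tool is an approximate product rule. The gradient with respect to a weight matrix is the tensor product of a forward and a backward vector. We show that its degree-$k$ part is close to the sum, over $s+t=k$, of the products of their parts of degrees $s$ and $t$. Such a product has negligible rank unless \emph{both} factors have enough neurons to span their own degree.

\section{Setup and Notation}

Inputs follow the uniform measure $\mu$ on $\mathbb S^{d-1}$, and $d\to\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for Euclidean norms. The space $\cH_k$ of spherical harmonics of degree $k$ has projector $P_k$ and dimension $N_k\sim d^k/k!$. The dimension $N_k$ is nondecreasing in $k$ and is at most $d^k$.

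The network has $L\ge2$ weight layers, numbered $0,\dots,L-1$, where $L$ is fixed. Its widths are $m_0=d$, $m_L=1$ and
\[
m_\ell=d^{\alpha_\ell+o(1)},\qquad \alpha_\ell\in(1,\infty)\setminus\mathbb N,\qquad 1\le\ell\le L-1 .
\]
Put $k_0=1$, $k_L=0$, and $k_\ell=\lfloor\alpha_\ell\rfloor$ otherwise. Fix a bias scale $\beta\in(0,1)$ and define
\[
\phi_0(x)=\big(\beta,\sqrt{1-\beta^2}\,x\big),\qquad h_{\ell+1}=W_\ell\phi_\ell,\qquad \phi_\ell=\big(\beta,\ m_\ell^{-1/2}\sigma(h_\ell)\big).
\]
The output is $h_L$. The matrices $W_\ell\in\R^{m_{\ell+1}\times(1+m_\ell)}$ have independent $\mathcal N(0,1)$ entries, and $\bar W_\ell$ is $W_\ell$ without its bias column.

The activation $\sigma$ is Lipschitz, is $C^1$ outside a finite set, and is not affine. We multiply it by a constant so that $\beta^2+\E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$.

We write $X=O_*(\eps_d)$ if $(\E|X|^q)^{1/q}=O(\eps_d)$ for every finite $q$, and define $o_*$ in the same way. The expectation covers the weights and any uniform inputs on which $X$ depends. The symbol $o_P(1)$ denotes convergence to zero in probability, and ``with high probability'' means with probability tending to one.

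\section{Preliminaries: Neural Tangent Kernel}

The backward vectors $\psi_\ell=\partial h_L/\partial h_\ell$ satisfy
\[
\psi_L=1,\qquad \psi_\ell=m_\ell^{-1/2}\,\sigma'(h_\ell)\odot\bar W_\ell^\top\psi_{\ell+1}.
\]
The gradient of the output with respect to $W_\ell$ is $\Phi_\ell=\psi_{\ell+1}\otimes\phi_\ell$. Let $K_\ell$ be the operator on $L^2(\mu)$ with kernel $\Phi_\ell(x)\cdot\Phi_\ell(x')$. Fix a nonempty set $S$ of trained layers, with $M$ parameters in total, and put $\Phi=\bigoplus_{\ell\in S}\Phi_\ell$ and $K=\sum_{\ell\in S}K_\ell$.

The linearized network is $x\mapsto U\cdot\Phi(x)$. It is the limit of the network under lazy training, once the initial output is subtracted \cite{chizat}. The target $f^*$ may depend on $d$ but not on the weights, and $\|f^*\|\le1$. Gradient flow on the cost $\frac12\|f^*-U\cdot\Phi\|^2$, started at $U=0$, produces
\[
f_t=(I-e^{-tK})f^* .
\]

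Let $H_r$ be the orthonormal Hermite polynomials. Write $\sigma=\sum a_rH_r$ and $\sigma'=\sum a_r'H_r$, so that $a'_{r-1}=\sqrt r\,a_r$. The dual activation \cite{daniely} and its derivative are
\[
g(z)=\beta^2+\sum_{r\ge0}a_r^2z^r,\qquad g'(z)=\sum_{r\ge0}a_r'^2z^r .
\]
At infinite width, the kernel of layer $\ell$ is $p^\infty_\ell(z)\,q^\infty_{\ell+1}(z)$ with $z=x\cdot x'$, where
\begin{equation}\label{eq:inf}
p_0^\infty=\beta^2+(1-\beta^2)z,\quad p^\infty_\ell=g\circ p^\infty_{\ell-1},\qquad q^\infty_L=1,\quad q^\infty_\ell=(g'\circ p^\infty_{\ell-1})\,q^\infty_{\ell+1}.
\end{equation}

\section{Related Work}

The spectrum of the infinite-width NTK has been studied in \cite{cao,bietti}, among other works, and its training dynamics in high dimension in \cite{ghosh}. The layer-wise ratio of decrements is due to Dandi and Jacot \cite{dandi}. For two layers without biases, the ratio of the $k$-th power series coefficients is $k$. The value $k^2$ printed in \cite{dandi} comes from mixing two normalizations of the Hermite polynomials, which does not affect their qualitative conclusion.

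The closest results concern two-layer networks of polynomial width. Ghorbani et al.\ \cite{gmmm} found the approximation error of each of the two layers. Mei, Misiakiewicz and Montanari \cite{mmm} added finite samples for the output layer. Montanari and Zhong \cite{mz} proved that regression with the first layer matches the infinite-width kernel as soon as parameters outnumber samples by a polylogarithmic factor. Our results show that both the parameter-counting rule of \cite{gmmm} and the equivalence of \cite{mz} fail from three layers on.

For deep networks, Bombari, Amani and Mondelli \cite{bombari} bounded the smallest eigenvalue of the empirical NTK when the widths are $O(d)$. They described the extension of the spherical harmonic analysis to several layers as an open problem. Spectra and test errors are known when widths and sample size are proportional to $d$ \cite{fan,schroder}, a regime in which only the linear part of a target is learned. Pointwise fluctuations of the NTK are studied in \cite{hanin}, and the moments and largest eigenvalue of the Fisher matrix in \cite{karakida}.

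We borrow several techniques. Lower bounds by dimension counting follow \cite{hsu}. Gaussian conditioning \cite{bayati} was applied to the NTK in \cite{arora,yang}. The use of high Hermite degrees to separate neurons appears for two layers in \cite{gmmm}. Our comparison of empirical and population flows follows the usual analysis of early stopping \cite{yao}.

\section{Analysis}

\subsection{The Truncated Recursion}

For a power series $p$, let $p[k]$ be the coefficient of $z^k$, and let $[p]_{\le k}$ be the Taylor polynomial of degree $k$. We replace \eqref{eq:inf} by
\begin{equation}\label{eq:trunc}
\begin{aligned}
p_0&=\beta^2+(1-\beta^2)z,& p_\ell&=\big[\,g\circ p_{\ell-1}\,\big]_{\le k_\ell},\\
q_L&=1,& q_\ell&=\big[\,(g'\circ p_{\ell-1})\,q_{\ell+1}\,\big]_{\le k_\ell},
\end{aligned}
\end{equation}
for $1\le\ell\le L-1$, and set
\[
\Theta_\ell=p_\ell\,q_{\ell+1},\qquad \Theta=\sum_{\ell\in S}\Theta_\ell,\qquad\theta_k=\Theta[k],\qquad k_*=\max_{\ell\in S}\,(k_\ell+k_{\ell+1}).
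\]
Since $\sigma$ is not a polynomial, $g$ has infinitely many positive coefficients. By induction, $p_\ell[s]$ and $q_\ell[s]$ are positive for all $s\le k_\ell$. Hence $\theta_k>0$ exactly when $k\le k_*$. Also $M\le d^{k_*+2-c}$ for some $c>0$ and all large $d$.

To reach infinite training time, we use the following condition on the activation.
\begin{quote}
\textbf{(N)} For every $R$ there is $C$ such that $\int_b^{b+1}(A_0+A_1\sigma+A_2\sigma')^2\ge e^{-C(1+|b|)}$ for all $b\in\R$ and all polynomials $A_0,A_1,A_2$ of degree less than $R$ whose coefficients together form a unit vector.
\end{quote}
It holds for tanh, sigmoid, softplus and SiLU (Appendix~\ref{app:N}). Fix any $\eps_0\in(0,1)$ and put
\[
t_{\max}=\begin{cases}\infty&\text{if (N) holds or }M=o(d^{k_*+1}),\\ d^{\,k_*+2-\eps_0}&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:main}
For every set $S$ of trained layers and every target $f^*$,
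\[
\sup_{0\le t\le t_{\max}}\Big\|f_t-\sum_{k=0}^{k_*}\big(1-e^{-t\theta_k/N_k}\big)P_kf^*\Big\|=o_P(1).
\]
In particular, if $t_{\max}=\infty$, then $\min_U\|f^*-U\cdot\Phi\|^2=\|P_{>k_*}f^*\|^2+o_P(1)$.
\end{thm}

Thus the finite network trains like the polynomial kernel $\Theta(x\cdot x')$. The proof occupies Sections \ref{sec:mercer}--\ref{sec:cutoff}. The longer arguments are in the Supplementary Material.

\subsection{Relation to the Mercer Decomposition}\label{sec:mercer}

A \emph{field} is a random map $F$ from the sphere to a Hilbert space, with $|F(x)|=O_*(1)$. It is \emph{regular} if it is finite-dimensional and Lipschitz, with $\|\nabla F(x)\|_\op=O_*(1)$. Each $\psi_\ell$ is a field, and each $\phi_\ell$ is a regular field (Appendix~\ref{app:basic}). Let $K_F$ be the operator with kernel $F(x)\cdot F(x')$.

The \emph{rank} of a vector-valued function is the dimension of the span of its coordinates. Define
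\[
\tail_k(F;r)=\min\{\|P_kF-\Xi\|^2:\ \operatorname{rank}\Xi\le r\}.
\]
By the singular value decomposition, this is the sum of the eigenvalues of $P_kK_FP_k$ after the largest $\lfloor r\rfloor$. The optimal residual can be written as $AP_kF$, where $A$ is an orthogonal projection of the feature space. It can also be written as $(P_k-P_V)F$, where $V\subset\cH_k$ has dimension at most $r$.

The next lemma shows that a given target does not benefit from a part of rank $o(d^k)$, however large that part is.

\begin{lemma}\label{lem:schur}
Suppose that the law of $K_F$ is rotation invariant. For bounded measurable $\varphi$, the operator $\E\varphi(K_F)$ acts on $\cH_k$ as the scalar $\E\tr(P_k\varphi(K_F))/N_k$. For $\Pi_t=tK_F(I+tK_F)^{-1}$ and any $r\ge0$, this scalar satisfies
\begin{equation}\label{eq:pi}
\pi_k(t)\le\frac{r+t\,\E\tail_k(F;r)}{N_k}.
\end{equation}
\end{lemma}
\begin{proof}
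The spaces $\cH_k$ are irreducible and inequivalent, so the first claim is Schur's lemma. Let $(Y_i,\lambda_i)$ be the eigenpairs of $P_kK_FP_k$ on $\cH_k$. Then $\langle Y_i,\Pi_tY_i\rangle\le\min(1,t\lambda_i)$. Summing over $i$ gives \eqref{eq:pi}.
\end{proof}
The lemma applies to $\Phi$, because the law of $\bar W_0$ is invariant under rotations of the input.

\subsection{Products of Feature Maps}

In general, the degree-$k$ part of a product involves all degrees of both factors. This simplifies when one factor is regular, and the other factor needs no smoothness.

\begin{lemma}[Product rule]\label{lem:prod}
Let $F$ be a regular field and let $G$ be any field, possibly dependent on $F$. Fix $k,s,s'$ and $\eps>0$.
\begin{enumerate}
\item[(a)] $\E\big\|P_k(F\otimes G)-\sum_{j=0}^kP_jF\otimes P_{k-j}G\big\|^2=O(d^{-1+\eps})$.
\item[(b)] For random linear contractions $A,B$ that do not depend on $x$, the function $AP_sF\cdot BP_{s'}F$ is within $o_P(1)$ of its $\mu$-mean in $L^2(\mu)$.
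\end{enumerate}
\end{lemma}

For a power series $p$ with nonnegative coefficients, write $F\preceq p$ if
\[
\tail_k(F;\delta d^k)\le p[k]+o_P(1)\qquad\text{for all }k\ge0\text{ and }\delta\in(0,1).
\]
Lemma~\ref{lem:prod} makes this relation multiplicative. A layer with $m_\ell$ neurons has zero tail in every degree above $k_\ell$, which is the source of the truncation. Following these two facts through the network gives an upper bound.

\begin{prop}\label{prop:upper}
We have $\phi_\ell\preceq p_\ell$, $\psi_\ell\preceq q_\ell$ and $\Phi\preceq\Theta$.
\end{prop}

\subsection{Hermite Polynomials and Explicit Weights}

By Lemma~\ref{lem:schur}, a matching lower bound needs only one harmonic of each degree. We use the powers of $\zeta(x)=(x_1+\mathrm ix_2)/\sqrt2$, because they are closed under multiplication. The function $\zeta^k$ is a complex harmonic of degree $k$, and
\[
\|\zeta^k\|^2=\frac{k!}{d(d+2)\cdots(d+2k-2)}\sim\frac1{N_k}.
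\]
Let $g_R=[g]_{\le R}$. Define $p^R_\ell$, $q_\ell^R$ and $\theta_k^R$ by using $g_R$ in place of $g$ in \eqref{eq:trunc}. By monotone convergence, $\theta_k^R\to\theta_k$ as $R\to\infty$. Hermite polynomials of the initial weights then give an explicit parameter vector that represents $\zeta^k$.

\begin{prop}\label{prop:lower}
For fixed $R\ge1$ and $k$, there is a random complex vector $U$, not depending on $x$, with
\[
U\cdot\Phi(x)=\theta_k^R\,\zeta(x)^k+o_*(d^{-k/2}),\qquad |U|^2=\theta^R_k+o_*(1).
\]
\end{prop}

\subsection{Relation to the NTK's Spectrum}

Let $\nu_{k,d}$ be the expected spectral measure of $N_kK$ at a unit vector $Y\in\cH_k$. By Lemma~\ref{lem:schur}, it is the same for all such $Y$, real or complex. The two propositions determine its limit.

\begin{prop}\label{prop:spec}
For every $k$, the measure $\nu_{k,d}$ converges weakly to the point mass at $\theta_k$.
\end{prop}
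\begin{proof}
Let $\nu$ be a subsequential limit on $[0,\infty]$. Apply \eqref{eq:pi} with $t=\eta N_k$ and $r=\delta d^k$. The tails are bounded by $\|\Phi\|^2$, so they are uniformly integrable. Proposition~\ref{prop:upper} gives
\[
\int\frac{\lambda}{1+\eta\lambda}\,d\nu\le\frac{k!\,\delta}{\eta}+\theta_k .
\]
Letting $\delta\to0$ and then $\eta\to0$ yields $\int\lambda\,d\nu\le\theta_k$. This settles the case $\theta_k=0$.

If $\theta_k>0$, use the identity
\[
\langle Y,(N_kK+\eta)^{-1}Y\rangle=\min_{U'}\big\{\eta^{-1}\|Y-U'\cdot\Phi\|^2+|U'|^2/N_k\big\}.
\]
Take $Y=\zeta^k/\|\zeta^k\|$ and $U'=U/(\theta_k^R\|\zeta^k\|)$, with $U$ from Proposition~\ref{prop:lower} and $R$ large. This gives $\int(\lambda+\eta)^{-1}d\nu\le1/\theta_k^R$, and therefore $\int\lambda^{-1}d\nu\le1/\theta_k$. Hence $\int(\lambda/\theta_k+\theta_k/\lambda-2)\,d\nu\le0$. The integrand is positive except at $\lambda=\theta_k$.
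\end{proof}

\subsection{Frequencies above the Cutoff}\label{sec:cutoff}

Proposition~\ref{prop:spec} leaves open whether a degree above $k_*$ is learned slowly, through very small eigenvalues of $K$. Under (N) we exclude this by bounding the smallest eigenvalue of the Fisher matrix.

Each coordinate of $\Phi_{L-2}$ has a single output weight as a factor, and that weight may be tiny. Let $\tilde\Phi$ be $\Phi$ with these factors removed, so that the block $\Phi_{L-2}$ becomes $m_{L-1}^{-1/2}\sigma'(h_{L-1})\otimes\phi_{L-2}$. The coordinates of $\tilde\Phi$ and $\Phi$ have the same span.

\begin{thm}\label{thm:fisher}
Assume (N) and fix $\eps>0$. With high probability, for all $U=(U_\ell)_{\ell\in S}$,
\[
\|U\cdot\tilde\Phi\|^2\ge d^{-\eps}\sum_{\ell\in S}\frac{|U_\ell|^2}{m_\ell m_{\ell+1}}\ge\frac{d^{-\eps}}M\,|U|^2 .
\]
\end{thm}
The order $1/M$ cannot be improved, because the Fisher matrix has bounded trace. Let $\Pi_\infty$ denote the projection onto the span of the coordinates of $\Phi$.

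\begin{prop}\label{prop:cut}
For $F=\Phi$ we have $\sup_{k>k_*}\pi_k(t_{\max})\to0$.
\end{prop}
\begin{proof}
We always have $\pi_k(t)\le\pi_k(\infty)\le M/N_k$. This settles all $k\ge k_*+2$. It also settles $k=k_*+1$ when $M=o(d^{k_*+1})$.

Let $k=k_*+1$. If $\ell\in S$ and $s+s'=k$, then $s>k_\ell$ or $s'>k_{\ell+1}$. Consequently,
\[
\operatorname{rank}(P_{s'}\psi_{\ell+1}\otimes P_s\phi_\ell)\le\min(m_{\ell+1},d^{s'})\,\min(m_\ell+1,d^s)=o(d^k).
\]
By Lemma~\ref{lem:prod}(a), there is $r=o(d^k)$ such that $\E\tail_k(\Phi;r)=O(d^{-1+\eps})$ for every $\eps>0$. Then \eqref{eq:pi} gives $\pi_k(d^{k+1-\eps_1})\to0$ for every $\eps_1>0$. This covers finite $t_{\max}$.

The same argument applies to $\tilde\Phi$. Choose $\eps_1$ so small that $t=d^{k+1-\eps_1}\ge d^{\eps_1}M$. Under (N), Theorem~\ref{thm:fisher} shows that, with high probability, every nonzero eigenvalue of $K_{\tilde\Phi}$ is at least $1/t$. On that event, $\Pi_\infty\le2tK_{\tilde\Phi}(I+tK_{\tilde\Phi})^{-1}$. Hence $\pi_k(\infty)\to0$.
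\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\le k_*$, we have $\sup_{s\ge0}|e^{-s\lambda}-e^{-s\theta_k}|\le\min(1,|\log(\lambda/\theta_k)|)$. Proposition~\ref{prop:spec} therefore gives
\[
\E\sup_{t\ge0}\|(e^{-tK}-e^{-t\theta_k/N_k})P_kf^*\|^2\to0 .
\]
Let $f_>=P_{>k_*}f^*$. The inequality $(1-e^{-y})^2\le2y/(1+y)$ gives
\[
\sup_{t\le t_{\max}}\|(I-e^{-tK})f_>\|^2\le2\langle f_>,\Pi_{t_{\max}}f_>\rangle .
\]
The expectation of the right side tends to zero by Lemma~\ref{lem:schur} and Proposition~\ref{prop:cut}. The last assertion follows from $f_\infty=\Pi_\infty f^*$.
\end{proof}

\subsection{Ratio of Decrements}

Let $r_t=f^*-f_t$. The cost decreases at rate $\sum_{\ell\in S}\langle r_t,K_\ell r_t\rangle$. As in \cite{dandi}, we attribute the $\ell$-th term to layer $\ell$. Its total contribution over training is $D_\ell=\int_0^\infty\langle r_t,K_\ell r_t\rangle\,dt$.

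\begin{cor}\label{cor:share}
Let $f^*\in\cH_k$ have unit norm, with $k\le k_*$. The fraction $2D_\ell$ of the initial cost that is removed by layer $\ell\in S$ converges in probability to $\Theta_\ell[k]/\theta_k$.
\end{cor}
\begin{proof}
The operator $B=\min(N_kK_\ell,\Theta_\ell[k])$ is uniformly bounded. Proposition~\ref{prop:spec}, applied to the set $\{\ell\}$, gives $\langle f^*,Bf^*\rangle=\Theta_\ell[k]+o_P(1)$. By Theorem~\ref{thm:main}, uniformly for bounded $s$,
\[
N_k\langle r_{sN_k},K_\ell r_{sN_k}\rangle\ge\langle r_{sN_k},Br_{sN_k}\rangle=e^{-2s\theta_k}\Theta_\ell[k]+o_P(1).
\]
Integrating over longer and longer intervals gives $2D_\ell\ge\Theta_\ell[k]/\theta_k-o_P(1)$. These lower bounds sum to one, while $\sum_\ell2D_\ell\le1$.
\end{proof}

\subsection{Finite Training Data}

Suppose that we observe $n$ independent pairs $(x_i,f^*(x_i)+\xi_i)$, where the noise is independent of the inputs, centered and of bounded variance. Let $\hat f_t=\hat U_t\cdot\Phi$ follow gradient flow on the empirical cost, from $\hat U_0=0$. The sample size then imposes a second cutoff, and the smaller of the two determines the test error.

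\begin{thm}\label{thm:data}
Let $n=d^{\gamma+o(1)}$, where $\gamma>0$ is not an integer, and put $\bar k=\min(k_*,\lfloor\gamma\rfloor)$.
\begin{enumerate}
\item[(a)] For fixed $\eps>0$ and deterministic $t\le d^{\gamma-\eps}$, we have $\|\hat f_t-f_t\|=o_P(1)$.
\item[(b)] $\inf_{t\le t_{\max}}\|\hat f_t-f^*\|^2=\|P_{>\bar k}f^*\|^2+o_P(1)$. Stopping at $t=d^{\bar k}\log d$ attains this value.
\end{enumerate}
\end{thm}

\section{Examples}

The following examples are evaluations of the formulas above. We report no numerical experiments.

\subsection{Equal Widths}
Let all hidden layers have width $d^\alpha$, and put $a=\lfloor\alpha\rfloor$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Layer&Parameters&Effective kernel&Highest degree\\\midrule
first&$d^{1+\alpha}$&$p_0\,[q_1^\infty]_{\le a}$&$a+1$\\
interior&$d^{2\alpha}$&$[p_\ell^\infty]_{\le a}\,[q^\infty_{\ell+1}]_{\le a}$&$2a$\\
last&$d^{\alpha}$&$[p^\infty_{L-1}]_{\le a}$&$a$\\\bottomrule
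\end{tabular}
\end{center}
For $L=2$ these are the cutoffs of \cite{gmmm}. For $k\le a$, all rates and shares have their infinite-width values. For $a+2\le k\le2a$, the interior layers remove asymptotically the entire cost. A degree $k\ge3$ needs $\alpha>k-1$ with two layers, but only $\alpha>\lceil k/2\rceil$ with three or more.

\subsection{Overparametrization}
Take $L=3$, both widths $d^{1.9}$, $n=d^{3.5}$ samples and a cubic harmonic target. Train all layers. Parameters outnumber samples by a power of $d$, and the infinite-width kernel learns the target \cite{gmmm}. However, $k_*=2$, so by Theorem~\ref{thm:data} the finite model does no better than the zero function. A two-layer model of width $d^{2.1}$ has far fewer parameters and learns the target.

\subsection{A Narrow Layer}
Take $L=3$ with $1<\alpha_1<2<\alpha_2$, and train only the last layer. Put $c_0=\beta^2$ and $c_1=g(c_0)$. Then
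\[
\theta_2=\tfrac12(1-c_0)^2\,g''(c_1)\,g'(c_0)^2 .
\]
The infinite-width coefficient has the additional term $\frac12(1-c_0)^2g'(c_1)g''(c_0)$. Quadratics that form in the narrow layer are lost, and those that form in the wide layer remain.

\section{Future Work and Limitations}

Our theorems concern the linearized network, at fixed depth, with uniform inputs. They do not describe feature learning. For ReLU and other activations that fail (N), we have not excluded that the single degree $k_*+1$ is learned after time $d^{k_*+2-\eps_0}$. The obstacle is the presence of neurons that are almost always on or almost always off. Theorem~\ref{thm:data} gives the error under early stopping, and we do not determine whether interpolation attains it. Integer exponents $\alpha_\ell$ also remain open. There we expect a layer to learn a nontrivial fraction of its top degree.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

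When a hidden layer $\ell$ is fixed, we write $m=m_\ell$, $w_j$ for the rows of $W_{\ell-1}$, and $c_j$ for the columns of $\bar W_\ell$. These are the incoming and outgoing weights of neuron $j$.

\section{Standard Facts and the Size of the Features}\label{app:basic}

We use three standard inequalities, each for fixed $q\ge2$.
\begin{enumerate}
\item[(F1)] For $Y\in\cH_k$, $\|Y\|_{L^q}\le(q-1)^{k/2}\|Y\|$ \cite{beckner}. Minkowski's inequality extends this to Hilbert-valued harmonics.
\item[(F2)] For Lipschitz $u$, $\|u-\int u\,d\mu\|_{L^q}\le C_qd^{-1/2}\|\nabla u\|_{L^q}$. This follows from the logarithmic Sobolev inequality on the sphere \cite{bakry,aida}.
\item[(F3)] An average of $m$ conditionally independent terms that are uniformly $O_*(1)$ differs from its conditional mean by $O_*(m^{-1/2})$. This is the Marcinkiewicz--Zygmund inequality.
\end{enumerate}

\paragraph{Forward vectors.} By (F3), $|\phi_\ell|^2=\beta^2+\E_Z\sigma(|\phi_{\ell-1}|Z)^2+O_*(m_\ell^{-1/2})$. By induction, $|\phi_\ell|=1+o_*(1)$. Also $|\phi_\ell|\ge\beta$, so each preactivation has a density.

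The Jacobian $J$ of $\phi_{\ell-1}$ at $x$ has rank at most $d\le m_\ell$ and is independent of $W_{\ell-1}$. Thus $\|W_{\ell-1}J\|_\op$ is at most $\|J\|_\op$ times the norm of a standard Gaussian $m_\ell\times d$ matrix. That norm is $O_*(\sqrt{m_\ell})$, so $\phi_\ell$ is regular by induction.

\paragraph{Backward vectors.} Let $z$ be a unit vector determined by $W_0,\dots,W_{\ell-1}$. Let $D_r$ be diagonal matrices determined by $W_0,\dots,W_{r-1}$, with entries $O_*(1)$. Both may also depend on randomness that is independent of the weights, such as $x$. Put
\begin{equation}\label{eq:fwd}
y_{\ell+1}=\bar W_\ell z,\qquad y_{r+1}=m_r^{-1/2}\bar W_rD_ry_r .
\end{equation}
Given the earlier layers, the entries of $y_{r+1}$ are Gaussian with variance $|D_ry_r|^2/m_r$. By induction, \emph{all entries of all $y_r$ are $O_*(1)$}. With $z=e_j$ and $D_r=\operatorname{diag}\sigma'(h_r)$, we have $y_L=c_j\cdot\psi_{\ell+1}$. Hence $|\psi_\ell|=O_*(1)$.

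\section{Proof of Lemma~\ref{lem:prod}}

The Poisson operator $\T_\rho=\sum_j\rho^jP_j$ averages against the probability measure
\[
\mu_{\rho,x}(dy)=(1-\rho^2)(1+\rho^2-2\rho\,x\cdot y)^{-d/2}\mu(dy).
\]
For $0\le\rho\le1/10$, the spherical Hessian of the log-density has norm at most $d/6$, while the Ricci curvature is $d-2$. By the Bakry--\'Emery criterion \cite{bakry}, $\mu_{\rho,x}$ satisfies a Poincar\'e inequality with constant $2/d$ for large $d$. The covariance matrix of $F$ under $\mu_{\rho,x}$ therefore has operator norm at most $\frac2d\T_\rho(\|\nabla F\|_\op^2)(x)$. Applying Cauchy--Schwarz to each coordinate of $G$ and summing gives
\begin{equation}\label{eq:cov}
|\T_\rho(F\otimes G)-\T_\rho F\otimes\T_\rho G|^2\le\tfrac2d\,\T_\rho(\|\nabla F\|_\op^2)\,\T_\rho(|G|^2).
\end{equation}
The right side has expectation $O(1/d)$, uniformly in $\rho$.

We next extract a single degree. Fix a small $\eps'>0$ and put $\eta=d^{-\eps'/(k+1)}$. Choose a constant $R>k$ with $\eta^{R-k}\le1/d$. Solving a Vandermonde system gives numbers $b_1,\dots,b_R=O(\eta^{-k})=O(d^{\eps'})$ such that $e_j=\sum_rb_r(r\eta)^j$ satisfies
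\[
e_j=\delta_{jk}\quad(j<R),\qquad |e_j|\le C\eta^{-k}(R\eta)^j\quad(j\ge R).
\]
Thus $Q_k=\sum_rb_r\T_{r\eta}$ satisfies $\|Q_k-P_k\|_\op=O(1/d)$.

\emph{Part (a).} By \eqref{eq:cov}, up to an error of expected squared norm $O(d^{-1+2\eps'})$, the function $P_k(F\otimes G)$ equals
\[
\sum_rb_r\,\T_{r\eta}F\otimes\T_{r\eta}G=\sum_{s,t\ge0}e_{s+t}\,P_sF\otimes P_tG .
\]
By (F1), $\|P_sF\otimes P_tG\|\le3^{(s+t)/2}\|F\|\|G\|$. The terms with $s+t\ge R$ therefore have total norm $O(1/d)\|F\|\|G\|$. The remaining terms are those with $s+t=k$.

\emph{Part (b).} Let $u=AP_sF\cdot BP_{s'}F$ and $u'=AQ_sF\cdot BQ_{s'}F$. Then $\|u-u'\|_{L^1}=O(1/d)\|F\|^2$. Since $\T_\rho$ commutes with rotations, differentiating along a plane rotation gives $\|\nabla\T_\rho F\|_\op\le\T_\rho\|\nabla F\|_\op$. Hence $|\nabla u'|=O_*(d^{2\eps'})$. By (F2) with $\eps'<1/4$, the function $u$ is within $o_P(1)$ of its mean in $L^1$. Its $L^4$ norm is at most $C\|F\|^2$ by (F1), so interpolation gives the claim in $L^2$.\qed

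\section{Proof of Proposition~\ref{prop:upper}}

The relation $F\preceq p$ depends only on the kernel of $F$. We first establish five rules.

\paragraph{(i) Sums and limits.} If $F\preceq p$ and $G\preceq q$, then $F\oplus G\preceq p+q$ and $cF\preceq c^2p$. Also, $\sqrt{\tail_k(F;r)}$ is $1$-Lipschitz in $F$. So $F\preceq p$ whenever, for each $\eps>0$, some $F'\preceq p$ satisfies $\limsup_d\E\|F-F'\|^2\le\eps$.

\paragraph{(ii) Products.} If $F\preceq p$ is regular and $G\preceq q$, then $F\otimes G\preceq pq$.

Let $F_s=A_sP_sF$ and $G_t=B_tP_tG$ be the optimal residuals at ranks $\delta d^s$ and $\delta d^t$. The sum $\sum_{s+t=k}(P_sF\otimes P_tG-F_s\otimes G_t)$ has rank at most $2(k+1)\delta d^k$. By Lemma~\ref{lem:prod}(b), $F_s\cdot F_{s'}=\delta_{ss'}\|F_s\|^2+o_P(1)$ in $L^2$. Using (F1) for the $G_t$, we obtain
\[
\Big\|\sum_{s+t=k}F_s\otimes G_t\Big\|^2=\sum_{s+t=k}\|F_s\|^2\|G_t\|^2+o_P(1)\le(pq)[k]+o_P(1).
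\]
Since $\delta$ is arbitrary, Lemma~\ref{lem:prod}(a) proves the rule.

\paragraph{(iii) Activations.} Let $\phi\preceq p$ be regular with $|\phi|=1+o_*(1)$, and let $G\preceq q$. Regard $\sigma(w\cdot\phi(x))$ and $\sigma'(w\cdot\phi(x))$ as fields with values in $L^2$ of a standard Gaussian vector $w$. Then
\[
\sigma(w\cdot\phi)\preceq g\circ p-\beta^2,\qquad\sigma'(w\cdot\phi)\otimes G\preceq(g'\circ p)\,q .
\]
Indeed, replacing $\phi$ by $\hat\phi=\phi/|\phi|$ changes either field by $o_*(1)$. For $\sigma'$, this uses boundedness and almost everywhere continuity. The field $\sigma(w\cdot\hat\phi)$ has the same kernel as $\bigoplus_ra_r\hat\phi^{\otimes r}$. The latter is within $(\sum_{r>R}a_r^2)^{1/2}+o_*(1)$ of $\bigoplus_{r\le R}a_r\phi^{\otimes r}$. Now apply (ii) repeatedly, and then (i). The second bound follows in the same way, with $a_r'$ in place of $a_r$.

\paragraph{(iv) Sampling.} Let $\xi_1,\dots,\xi_{m'}$ be conditionally i.i.d.\ random functions of size $O_*(1)$. Suppose that their conditional second-moment kernel is the kernel of a field $F\preceq p$. If $m\to\infty$ and $m'/m\to c>0$, then $(m^{-1/2}\xi_j)_j\preceq cp$.

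To see this, let $V\subset\cH_k$ be optimal for $F$. The conditional mean of $\|(P_k-P_V)\xi_j\|^2$ is $\tail_k(F;\delta d^k)$, and (F3) applies.

\paragraph{(v) Truncation.} If $F\preceq p$ has at most $m_\ell+1$ coordinates, then $F\preceq[p]_{\le k_\ell}$. This holds because $m_\ell=o(d^k)$ for $k>k_\ell$.

\paragraph{The forward pass.} Clearly $\phi_0\preceq p_0$. Given $\phi_{\ell-1}$, the functions $\sigma(w_j\cdot\phi_{\ell-1})$ are i.i.d. Rules (iii), (iv), (i) and (v) give $\phi_\ell\preceq p_\ell$.

\paragraph{The backward pass.} Clearly $\psi_L\preceq q_L$. Suppose that $\psi_{\ell+1}\preceq q_{\ell+1}$. The coordinates
\[
\psi_{\ell,j}=m^{-1/2}\sigma'(w_j\cdot\phi_{\ell-1})\,c_j\cdot\psi_{\ell+1}
\]
are dependent, because $\psi_{\ell+1}$ depends on all the pairs $(w_j,c_j)$.

Split the neurons into $B$ blocks of size $m/B+O(1)$. For a block $b$, form a second network by resampling $(w_j,c_j)_{j\in b}$, and let $\psi^{(b)}_{\ell+1}$ be its backward vector. Define $\psi'_\ell$ by using $\psi^{(b)}_{\ell+1}$ in place of $\psi_{\ell+1}$ in the coordinates $j\in b$. Given the second network, the original pairs $(w_j,c_j)_{j\in b}$ are independent standard Gaussian vectors. Moreover, $\psi^{(b)}_{\ell+1}$ has the law of $\psi_{\ell+1}$. Apply (iii) and (iv) to each block, and then (i) and (v). This gives $\psi_\ell'\preceq q_\ell$ for every fixed $B$.

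By (i), it remains to show, for $j\in b$, that
\begin{equation}\label{eq:block}
\lim_{B\to\infty}\limsup_{d\to\infty}\E\big(c_j\cdot\psi_{\ell+1}-c_j\cdot\psi_{\ell+1}^{(b)}\big)^2=0 .
\end{equation}
Let $h_r'$ be the preactivations of the second network. Then $\E(h_{r,1}-h'_{r,1})^2\le C/B$ for $r=\ell+1$. Since $\sigma$ is Lipschitz, the same bound holds for all larger $r$.

Run \eqref{eq:fwd} from $y_{\ell+1}=y'_{\ell+1}=c_j$, with diagonal entries $\sigma'(h_r)$ and $\sigma'(h'_r)$ respectively. The difference in \eqref{eq:block} is $y_L-y_L'$. By exchangeability of the neurons,
\begin{align*}
\E(y_{r+1,1}-y'_{r+1,1})^2&=\E\big(\sigma'(h_{r,1})y_{r,1}-\sigma'(h'_{r,1})y'_{r,1}\big)^2\\
&\le C\,\E(y_{r,1}-y'_{r,1})^2+C\big(\E|\sigma'(h_{r,1})-\sigma'(h'_{r,1})|^4\big)^{1/2}.
\end{align*}
The variable $h_{r,1}$ converges in law to $Z$, and $\sigma'$ is bounded and continuous outside a finite set. So the last term vanishes in the iterated limit. Induction on $r$ proves \eqref{eq:block}.

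Finally, (ii) and (i) give $\Phi\preceq\Theta$.\qed

\section{Proof of Proposition~\ref{prop:lower}}

Dot products of complex vectors are bilinear. Call random vectors $(u_s)_{s\ge0}$, not depending on $x$, a \emph{test sequence} for $F$ with profile $p$ if
\[
u_s\cdot F(x)=p[s]\,\zeta(x)^s+o_*(d^{-s/2}),\qquad u_s\cdot\overline{u_t}=\delta_{st}\,p[s]+o_*(1).
\]
Profiles add under direct sums. They multiply under tensor products, through the vectors $\sum_{s+t=k}u_s\otimes v_t$, because $\zeta=O_*(d^{-1/2})$. It therefore suffices to construct test sequences $u^\ell$ for $\phi_\ell$ and $v^\ell$ for $\psi_\ell$, with profiles $p_\ell^R$ and $q_\ell^R$. We set $u_s^\ell=0$ and $v_s^\ell=0$ for $s>k_\ell$.

\paragraph{The forward pass.} Start with $u_0^0=(\beta,0)$ and $u_1^0=\big(0,\sqrt{(1-\beta^2)/2}\,(e_1+\mathrm ie_2)\big)$. Suppose that $u^{\ell-1}$ is given, and write $\phi=\phi_{\ell-1}$ and $p=p^R_{\ell-1}$. The symmetric tensors
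\[
T_{r,s}=\sum_{s_1+\dots+s_r=s}u^{\ell-1}_{s_1}\otimes\cdots\otimes u^{\ell-1}_{s_r},\qquad T_{0,s}=\delta_{s0},
\]
form a test sequence for $\phi^{\otimes r}$ with profile $p^r$.

Let $I_r$ be the linear isometry from symmetric $r$-tensors to the $r$-th Gaussian chaos that satisfies $I_r(e^{\otimes r})(w)=H_r(e\cdot w)$ for real unit vectors $e$. Define
\[
\chi_s=\sum_{r\le R}a_rI_r(T_{r,s}),\qquad\chi_s'=\sum_{r<R}a_r'I_r(T_{r,s}).
\]
These polynomials depend on $w$ only through its projection on the real and imaginary parts of the vectors $u_t^{\ell-1}$. We have
\[
\E_w\big[I_r(T)\,\sigma(w\cdot\phi)\big]=|\phi|^{-r}\,\E_Z[\sigma(|\phi|Z)H_r(Z)]\ T\cdot\phi^{\otimes r}=(a_r+o_*(1))\,T\cdot\phi^{\otimes r},
\]
and the same holds for $\sigma'$ with $a'_r$.

For $s\le k_\ell$, the sampling error in (F3) is $O_*(m^{-1/2})=o_*(d^{-s/2})$. So, for $s,t\le k_\ell$,
\begin{equation}\label{eq:chi}
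\begin{aligned}
\frac1m\sum_j\chi_s(w_j)\,\sigma(h_{\ell,j})&=(g_R\circ p-\beta^2)[s]\,\zeta^s+o_*(d^{-s/2}),\\
\frac1m\sum_j\chi_s(w_j)\,\overline{\chi_t(w_j)}&=\delta_{st}\,(g_R\circ p-\beta^2)[s]+o_*(1).
\end{aligned}
\end{equation}
The same relations hold with $\chi'$, $\sigma'$ and $g_R'\circ p$. Thus $u_s^\ell=\big(\beta\delta_{s0},(m^{-1/2}\chi_s(w_j))_j\big)$ has the required profile.

\paragraph{The backward pass.} Put $v_0^L=1$. For $s\le k_\ell$, put
\[
v^\ell_{s,j}=m^{-1/2}\sum_{s'+t=s}\chi'_{s'}(w_j)\ c_j\cdot v_t^{\ell+1}.
\]
Assume that $v^{\ell+1}$ has the required profile. Let $y$ and $y'$ be among $\psi_{\ell+1}(x)$, the vectors $v_t^{\ell+1}$ and their conjugates. Let $D_j=O_*(1)$ be determined by $x,W_0,\dots,W_{\ell-1}$. We claim that
\begin{equation}\label{eq:gia}
\frac1m\sum_jD_j\,(c_j\cdot y)(c_j\cdot y')=\Big(\frac1m\sum_jD_j\Big)\,y\cdot y'+O_*(m^{-1/2}).
\end{equation}

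Let $Q$ be the orthogonal projection of $\R^m$ onto the span of $\sigma(h_\ell(x))$ and of the real and imaginary parts of the vectors $u^\ell_s$, with the bias coordinate removed. It has bounded rank and is determined by $x,W_0,\dots,W_{\ell-1}$. Let $\mathcal G$ be generated by $x$, the matrices $W_r$ with $r\ne\ell$, the bias column of $W_\ell$, and $\bar W_\ell Q$. By construction, $y$, $y'$ and $D_j$ are $\mathcal G$-measurable.

We may write $\bar W_\ell(I-Q)=\Gamma(I-Q)$, where $\Gamma$ is a standard Gaussian matrix independent of $\mathcal G$. Then
\[
\bar W_\ell^\top y=\Gamma^\top y+e,\qquad e=Q\bar W_\ell^\top y-Q\Gamma^\top y .
\]
Clearly $|Q\Gamma^\top y|=O_*(1)$. Let $z$ belong to an orthonormal basis of the range of $Q$, chosen as a function of $Q$. Unrolling the backward recursion expresses $y\cdot\bar W_\ell z$ as a bounded number of terms $y_L$ of the form \eqref{eq:fwd}. The diagonal entries are values of $\sigma'$, of the polynomials $\chi'$ of the later layers, or of their conjugates. Hence $|e|=O_*(1)$, and the same holds for the error attached to $y'$.

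By Cauchy--Schwarz, these errors change the left side of \eqref{eq:gia} by $O_*(m^{-1/2})$. Given $\mathcal G$, the remaining terms $D_j(\Gamma^\top y)_j(\Gamma^\top y')_j$ are independent, with means $D_j\,y\cdot y'$. Now (F3) proves \eqref{eq:gia}.

Take $D_j=\chi'_{s'}(w_j)\sigma'(h_{\ell,j})$ in \eqref{eq:gia}, and use \eqref{eq:chi}. For $s\le k_\ell$ this gives
\[
v_s^\ell\cdot\psi_\ell=\sum_{s'+t=s}(g_R'\circ p)[s']\,q_{\ell+1}^R[t]\,\zeta^s+o_*(d^{-s/2})=q_\ell^R[s]\,\zeta^s+o_*(d^{-s/2}).
\]
The choice $D_j=\chi'_{s'}(w_j)\overline{\chi'_{s''}(w_j)}$ gives $v_s^\ell\cdot\overline{v_t^\ell}=\delta_{st}q^R_\ell[s]+o_*(1)$. This completes the induction.\qed

\section{Full Proof of Theorem~\ref{thm:fisher}}

We first show that the neurons of a layer cannot cancel each other, even when their coefficients are functions of the input.

\begin{lemma}\label{lem:sep}
Assume (N) and fix a hidden layer $\ell$. Let $F$ be a vector-valued function determined by $W_0,\dots,W_{\ell-2}$, with $|F|=O_*(d^{C_0})$. Fix $\eps,D>0$. With high probability, the following holds for all collections of vectors $A=(A_0,A_{j1},A_{j2})_{j\le m}$. With $v_{ja}=A_{ja}\cdot F$,
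\[
\Big\|A_0\cdot F+\sum_j\big(\sigma(h_{\ell,j})v_{j1}+\sigma'(h_{\ell,j})v_{j2}\big)\Big\|^2\ge d^{-\eps}\sum_{j,a}\|v_{ja}\|^2-d^{-D}|A|^2 .
\]
\end{lemma}
\begin{proof}
\emph{Removing the mean.} Write $\phi=\phi_{\ell-1}$, and let $e$ be the unit vector along $\int\phi\,d\mu$. Put $\phi^\perp=\phi-(e\cdot\phi)e$ and $\varsigma=|\phi^\perp|$. Then
\[
h_{\ell,j}=b_j+\varsigma Z_j,\qquad b_j=(w_j\cdot e)(e\cdot\phi),\qquad Z_j=w_j\cdot\phi^\perp/\varsigma .
\]
Proposition~\ref{prop:upper} in degree zero gives $|\int\phi\,d\mu|^2\le p_{\ell-1}(0)+o_P(1)$. Here $p_{\ell-1}(0)<1$, because $g<1$ on $[0,1)$. By (F2), there are therefore constants $c,C>0$ such that the event
\[
\Omega=\big\{\|\phi\|^2\le2,\ \ \|\varsigma\|^2\ge2c^2,\ \ \max_j|w_j\cdot e|\le C\sqrt{\log d}\big\}
\]
has high probability. Let $X=\{x:|\phi(x)|\le2,\ \varsigma(x)\ge c\}$. By (F2), $\E[1_\Omega\,\mu(X^c)]$ is smaller than every power of $1/d$.

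Given the earlier layers and the numbers $w_j\cdot e$, the $Z_j$ are independent Gaussian processes with unit variance. Their correlation $\varrho(x,x')$ is $O_*(d^{-1/2})$ on $X\times X$. This follows from (F2), because $\phi^\perp$ is regular and has mean zero.

\emph{Dual functions.} Put $(s_0,s_1,s_2)=(1,\sigma,\sigma')$ and fix $R$. Let $|b|\le2C\sqrt{\log d}$ and $\varsigma\in[c,2]$. Consider the $3R$ functions $H_r(z)s_a(b+\varsigma z)$ with $r<R$. Their Gaussian Gram matrix has least eigenvalue at least $d^{-o(1)}$, uniformly in $b$ and $\varsigma$. Indeed, restrict the integral to $z\in[0,1/\varsigma]$ and apply (N). The change of variable costs only a power of $1+|b|$.

Inverting this matrix gives functions $\tau_1,\tau_2$ with $|\tau_a(z)|\le d^{o(1)}(1+|z|)^R$ and
\[
\E\big[\tau_a(Z)\,s_{a'}(b+\varsigma Z)\,H_r(Z)\big]=\delta_{aa'}\delta_{r0}\qquad(a'=0,1,2;\ r<R).
\]
On $\Omega$, define $\tau_{ja}(x)=1_X(x)\,\tau_a(Z_j(x))$, using the parameters $b_j(x)$ and $\varsigma(x)$.

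\emph{Near orthogonality.} Let $\xi$ be any of the functions
\[
\tau_{ja},\qquad\tau_{ja}\,s_{a'}(h_{\ell,i})-\delta_{ij}\delta_{aa'}1_X,\qquad\tau_{ja}\tau_{ia'}\ \ (i\ne j).
\]
Given everything except $Z_j$, the value $\xi(x)$ is a function of $Z_j(x)$ that is orthogonal to $H_0,\dots,H_{R-1}$. So the conditional correlation of $\xi(x)$ and $\xi(x')$ is at most $|\varrho(x,x')|^R$ in absolute value. H\"older's inequality gives
\[
\E\,1_\Omega\Big|\int\xi\,FF^\top d\mu\Big|^2=O\big(d^{-R/2+4C_0+1}\big).
\]
There are $O(m^2)$ such functions. For large $R$, the norms of all these matrices therefore sum to at most $d^{-D-1}$ with high probability.

Let $u$ be the function in the statement, and put $u^*=\sum_{j,a}\tau_{ja}v_{ja}$ and $V=\sum_{j,a}\|v_{ja}\|^2$. The sets $X^c$ and $\{2\tau_{ja}^2>d^\eps\}$ have expected measure smaller than every power of $1/d$ on $\Omega$. Hence, with high probability and for all $A$,
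\[
\langle u,u^*\rangle\ge V-O(d^{-D-1})|A|^2,\qquad\|u^*\|^2\le d^\eps V+O(d^{-D-1})|A|^2 .
\]
The lemma follows from $\|u\|^2\ge2d^{-\eps}\langle u,u^*\rangle-d^{-2\eps}\|u^*\|^2$.
\end{proof}

To prove the theorem, we may take $S$ to contain all layers. Let $\dot h_\ell$ be the derivative of $h_\ell$ in the parameter direction $U$, so that $\dot h_L=U\cdot\Phi$. For $\ell\ge1$,
\begin{equation}\label{eq:dot}
\dot h_{\ell+1,i}=\beta U_{\ell,i0}+m_\ell^{-1/2}\sum_{j\ge1}\big(U_{\ell,ij}\,\sigma(h_{\ell,j})+W_{\ell,ij}\,\sigma'(h_{\ell,j})\,\dot h_{\ell,j}\big).
\end{equation}
Let $F$ list the constant $1$, the entries of $\phi_{\ell-1}$, and their derivatives with respect to the weights. Bounding each matrix by its Frobenius norm gives $|F|=O_*(d^{C_0})$ for some $C_0$. With high probability, each $\dot h_{\ell,j}$ is a linear combination of the entries of $F$ with coefficient norm at most $d^{C}|U|$.

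Lemma~\ref{lem:sep} is uniform in the coefficients, so it applies to \eqref{eq:dot}. For any fixed $\eps$ and $D$, with high probability and for all $U$ and $i$,
\begin{equation}\label{eq:row}
\|\dot h_{\ell+1,i}\|^2\ge\frac{d^{-\eps}}{m_\ell}\Big(|U_{\ell,i}|^2+\sum_{j\ge1}W_{\ell,ij}^2\|\dot h_{\ell,j}\|^2\Big)-d^{-D}|U|^2 .
\end{equation}
Here $U_{\ell,i}$ is the whole $i$-th row. The lemma gives the bound without the bias entry. That entry can be included, after adjusting $\eps$, because \eqref{eq:dot} and Cauchy--Schwarz imply
\[
U_{\ell,i0}^2\le C\Big(\|\dot h_{\ell+1,i}\|^2+\sum_{j\ge1}\big(U_{\ell,ij}^2+W_{\ell,ij}^2\|\dot h_{\ell,j}\|^2\big)\Big).
\]

Let $\omega_{L-1,i}$ be the square of the $i$-th output weight, and let $\omega_{\ell,i}=1$ for $\ell\ne L-1$. Put
\[
\mathcal E_\ell=\frac1{m_\ell}\sum_i\omega_{\ell,i}\|\dot h_{\ell,i}\|^2,\qquad\mathcal U_\ell=\frac1{m_\ell m_{\ell+1}}\sum_i\omega_{\ell+1,i}|U_{\ell,i}|^2 .
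\]
With high probability, $m_{\ell+1}^{-1}\sum_i\omega_{\ell+1,i}W_{\ell,ij}^2\ge\omega_{\ell,j}/2$ for all $j$ and all $\ell\ge1$. This is immediate for $\ell=L-1$, and follows from (F3) and a union bound otherwise. Averaging \eqref{eq:row} with these weights, and renaming $D$, gives
\[
\mathcal E_{\ell+1}\ge\tfrac12d^{-\eps}(\mathcal U_\ell+\mathcal E_\ell)-d^{-D}|U|^2 .
\]
Since $\dot h_1=U_0\phi_0$, we also have $\mathcal E_1\ge c\,\mathcal U_0$. Therefore
\[
\|U\cdot\Phi\|^2=\mathcal E_L\ge d^{-L\eps}\sum_\ell\mathcal U_\ell-Ld^{-D}|U|^2 .
\]
With high probability $\min_i\omega_{L-1,i}\ge m_{L-1}^{-3}$, so the last term is absorbed when $D$ is large. Passing from $\Phi$ to $\tilde\Phi$ rescales the rows of $U_{L-2}$ and removes the weights $\omega$. Since $\eps$ is arbitrary, the theorem follows.\qed

\section{Verification of Condition (N)}\label{app:N}

Let $\sigma$ be tanh, sigmoid, softplus or SiLU. Then $1,\sigma,\sigma'$ are linearly independent over the polynomials. For tanh, sigmoid and SiLU, this is because $\sigma$ has infinitely many simple poles in $\mathbb C$, at which $\sigma'$ has double poles. For softplus, $\sigma$ has logarithmic branch points, while $\sigma'$ is meromorphic with infinitely many poles. Analyticity and compactness now give (N) for $b$ in any bounded set.

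For $z\ge1$, each of these activations has an expansion $\sum_{n\ge0}(u_n+v_nz)e^{-nz}$ with bounded coefficients. Hence
\[
A_0+A_1\sigma+A_2\sigma'=\sum_{n\ge0}B_n(z)e^{-nz}.
\]
The polynomials $B_n$ have degree at most $R$, have coefficients $O(1+n)$, and depend linearly on $A=(A_0,A_1,A_2)$. They all vanish only if $A=0$. Since $A$ ranges over a finite-dimensional space, the map $A\mapsto(B_0,\dots,B_N)$ is injective for some $N$.

The functions $y^ie^{-ny}$ are linearly independent on $[0,1]$. So the terms with $n\le N$ have total norm at least $c\,b^{-R}e^{-Nb}$ in $L^2[b,b+1]$. The remaining terms have norm at most $Cb^Re^{-(N+1)b}$. This proves (N) for large positive $b$. The function $\sigma(-z)$ has an expansion of the same form, which handles large negative $b$.\qed

\section{Full Proof of Theorem~\ref{thm:data}}

The energy identity for gradient flow gives $|\hat U_t|^2\le t\,\hat C_0$ for all $t$. Here $\hat C_0$ is the initial empirical cost, which is bounded in probability.

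\emph{Part (a).} Replace $\Phi$ by $\Phi\,1\{|\Phi|\le d^{\eps/4}\}$. With high probability this affects no training point, and it changes $\Phi$ in $L^2$ by less than any fixed power of $1/d$. So $\hat f_t$ and $f_t$ change by $o_P(1)$. We may thus assume $|\Phi|\le d^{\eps/4}$, and we condition on the weights.

Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second-moment matrices of $\Phi$. Put $\lambda=d^{\eps-\gamma}$, so that $\lambda t\le1$ and $|(\Sigma+\lambda)^{-1/2}\Phi|^2\le d^{\gamma-\eps/2}$. The matrix Bernstein inequality \cite{tropp} gives
\[
\tfrac12(\Sigma+\lambda)\le\hat\Sigma+\lambda\le2(\Sigma+\lambda),
\]
except with probability at most $2M\exp(-cn/d^{\gamma-\eps/2})=o(1)$.

Let $U_s$ be the population flow and $r_s$ its residual. Then
\[
\hat U_t-U_t=\int_0^te^{-(t-s)\hat\Sigma}\eta_s\,ds,\qquad\eta_s=\frac1n\sum_i(r_s(x_i)+\xi_i)\Phi(x_i)-\int r_s\Phi\,d\mu .
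\]
Since $\|r_s\|\le1$, we have $\E|(\Sigma+\lambda)^{-1/2}\eta_s|^2\le Cd^{\gamma-\eps/2}/n$. On the event above,
\[
\|\hat f_t-f_t\|\le2\int_0^t\Big(\lambda+\min\big\{d^{\eps/2},(t-s)^{-1}\big\}\Big)\,|(\Sigma+\lambda)^{-1/2}\eta_s|\,ds .
\]
The expectation of the right side is at most $d^{-\eps/4+o(1)}$.

\emph{Part (b).} The error at $t=d^{\bar k}\log d$ follows from part (a) and Theorem~\ref{thm:main}. For the lower bound, put $f_>=P_{>\bar k}f^*$. Then
\[
\|f^*-\hat f_t\|^2\ge\|f_>\|^2-2\langle f_>,\hat f_t\rangle .
\]
If $\|\hat f_t\|>2$, the error already exceeds $1$. It is therefore enough to show that $\langle f_>,\hat f_t\rangle=o_P(1)$, uniformly over the times $t\le t_{\max}$ with $\|\hat f_t\|\le2$.

Suppose that $\bar k=\lfloor\gamma\rfloor$. Every $\hat f_t$ lies in the span $V$ of the $n$ functions $\Phi(x_i)\cdot\Phi$, and the law of $V$ is rotation invariant. As in Lemma~\ref{lem:schur}, $\E\|P_Vf_>\|^2\le n/N_{\bar k+1}\to0$.

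Suppose that $\bar k=k_*$. Cauchy--Schwarz in the singular basis of $U\mapsto U\cdot\Phi$ gives
\[
\langle f_>,\hat f_t\rangle^2\le\langle f_>,\Pi_{t_{\max}}f_>\rangle\Big(\|\hat f_t\|^2+\frac{|\hat U_t|^2}{t_{\max}}\Big)\le(4+\hat C_0)\,\langle f_>,\Pi_{t_{\max}}f_>\rangle .
\]
This is $o_P(1)$ by Proposition~\ref{prop:cut}.\qed

\end{document}
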